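# A separation proof of optimality conditions in terms of convexificators for multiobjective bilevel programming with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Hang and Dieu (2021) stated a Karush–Kuhn–Tucker condition for local weak efficient solutions of a nonsmooth multiobjective bilevel program with equilibrium constraints. We derive it by separating one point from one closed convex set, without reformulation, scalarization or calculus rules. We adopt two conventions. The Abadie cone is formed from the active inequalities, whereas the printed definition uses all of them. The unquantified hypothesis $L_\mu=\emptyset$ is imposed on every admissible $\mu$, which means that all complementarity pairs are degenerate. For upper convexificators, counterexamples show that neither convention can be dropped. For two-sided convexificators, we prove the statement without either convention. In both valid readings the original hypotheses turn out to be inconsistent. The separation argument, however, works under weaker hypotheses, which can be satisfied.

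**Keywords** Multiobjective bilevel programming · Equilibrium constraints · Necessary optimality conditions · Convexificators · Constraint qualifications

**Mathematics Subject Classification** 90C29 · 90C33 · 90C46 · 49J52

## 1 Introduction

In a multiobjective bilevel programming problem with equilibrium constraints, (MBPP) for short, several objectives are minimized subject to inequalities, equations and complementarity relations, while one block of variables must solve a lower level program. Optimality conditions for such problems are usually obtained from a single-level reformulation. Constraint qualifications then need care: Ye and Zhu (1995) showed that the Mangasarian–Fromovitz condition fails for the value function reformulation.

The convexificators of Jeyakumar and Luc (1999) have been used in many multiplier rules. Li and Zhang (2006) treated Lipschitz programs, and Golestani and Nobakhtian (2012) treated multiobjective ones. Ansari Ardali et al. (2016) studied equilibrium constraints under the generalized standard Abadie constraint qualification (GS-ACQ), and Pandey and Mishra (2016) developed the associated duality. Gadhi (2021) refuted and corrected related results of Kohli (2019). For bilevel problems, Gadhi and Dempe (2012) replaced the lower level by a max–min constraint $\Psi\le0$, while Jennane et al. (2021) and Luo (2026) combined the value function with tangential subdifferentials.

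The main result of Su et al. (2021), their Theorem 1, is a necessary optimality condition for (MBPP) under (GS-ACQ) and a Mangasarian–Fromovitz type condition (CQ). Their proof, the only one known to us, passes through three auxiliary problems. It uses the function $\Psi$, a signed distance scalarization, a theorem of Pandey and Mishra (2016), a chain rule, and a maximum rule over an infinite index set.

Our aim is to remove these steps. Since (GS-ACQ) concerns the tangent cone of the bilevel feasible set itself, the lower level need not be reformulated, and one separation suffices. The technique is classical: it is the one behind Motzkin's theorem of the alternative (see Mangasarian 1969), with polyhedral data handled separately as in the refined Slater condition (see Rockafellar 1970).

The printed statement cannot be proved in every reading, because in some readings it is false. We prove it under two conventions, (A) and (B) below, which concern inactive constraints and the hypothesis $L_\mu=\emptyset$. We show that both are needed for upper convexificators, and that neither is needed for two-sided ones. We also show that in these valid readings the statement is vacuous. For this reason the separation argument is given under weaker, satisfiable hypotheses (Proposition 1).

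Section 2 collects the definitions. Section 3 contains the whole proof. Section 4, on which that proof does not depend, examines the hypotheses and the other readings.

## 2 Preliminaries and definitions

Put $I_n=\{1,\dots,n\}$. For $C\subset\mathbb R^N$, the contingent cone $T(C,\bar u)$ consists of the vectors $v$ for which there are $t_r\to0^+$ and $v_r\to v$ with $\bar u+t_rv_r\in C$.

The proof uses three facts about $\mathbb R^N$ (Rockafellar 1970, Theorems 17.2 and 19.1 and Corollary 11.4.2):

- the convex hull of a compact set is compact;
- a finitely generated convex cone is closed;
- if a nonempty closed convex set $D$ does not contain $0$, then some $v$ satisfies $\langle\xi,v\rangle\le-1$ for all $\xi\in D$.

Write $u=(x,y)\in\mathbb R^{q_1}\times\mathbb R^{q_2}$. Let $F,g,h,G,H,k,f$ be locally Lipschitz maps of $u$ with $q,m,n,p,p,l,1$ components, respectively. The problem is

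$$
\begin{aligned}
\text{Minimize}\quad&F(u)=(F_1(u),\dots,F_q(u))\\
\text{subject to}\quad&g(u)\le0,\quad h(u)=0,\\
&G(u)\ge0,\quad H(u)\ge0,\quad G(u)^TH(u)=0,\quad y\in S(x),
\end{aligned}\tag{MBPP}
$$

where $S(x)$ is the set of minimizers of $f(x,\cdot)$ on $K_x=\{y:k(x,y)\le0\}$. Let $K$ be the feasible set of (MBPP), and fix $\bar u=(\bar x,\bar y)\in K$.

**Definition 1** The point $\bar u$ is a *local weak efficient solution* if it has a neighborhood in which no $u\in K$ satisfies $F_i(u)<F_i(\bar u)$ for all $i\in I_q$.

For a locally Lipschitz function $\phi$, let $\phi^-(\bar u;v)$ and $\phi^+(\bar u;v)$ be the lower and upper limits of $(\phi(\bar u+tv)-\phi(\bar u))/t$ as $t\to0^+$. Given a closed set $\partial^*\phi=\partial^*\phi(\bar u)$, put

$$\sigma_\phi(v)=\sup_{\xi\in\partial^*\phi}\langle\xi,v\rangle .$$

**Definition 2** (Jeyakumar and Luc 1999; Dutta and Chandra 2004) The set $\partial^*\phi$ is

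- an *upper convexificator* if $\phi^-(\bar u;v)\le\sigma_\phi(v)$ for all $v$;
- a *lower convexificator* if $\phi^+(\bar u;v)\ge-\sigma_\phi(-v)$ for all $v$;
- a *two-sided convexificator* if it is both;
- an *upper semi-regular convexificator* if $\phi^+(\bar u;v)\le\sigma_\phi(v)$ for all $v$.

In the last case, $\phi$ is *$\partial^*$-convex* at $\bar u$ if $\phi(u)\ge\phi(\bar u)+\langle\xi,u-\bar u\rangle$ for all $u$ and all $\xi\in\partial^*\phi$.

Unless more is assumed, $\partial^*\phi$ denotes a fixed upper convexificator at $\bar u$. It is nonempty because $\phi^-$ is finite. If it is upper semi-regular, the Lipschitz property gives

$$
\limsup_{r\to\infty}\frac{\phi(\bar u+t_rv_r)-\phi(\bar u)}{t_r}\le\sigma_\phi(v)
\qquad\text{whenever }t_r\to0^+,\ v_r\to v.\tag{2.1}
$$

## 3 Optimality conditions

We first recall the notation needed to state the theorem. Let $I_g$ and $I_k$ index the components of $g$ and $k$ that vanish at $\bar u$, and put

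$$
\begin{gathered}
\alpha=\{i:G_i(\bar u)=0<H_i(\bar u)\},\qquad
\beta=\{i:G_i(\bar u)=0=H_i(\bar u)\},\\
\gamma=\{i:G_i(\bar u)>0=H_i(\bar u)\},\qquad
\nu_1=\alpha\cup\beta,\qquad\nu_2=\beta\cup\gamma .
\end{gathered}
$$

The set $\mathcal M$ of admissible multipliers consists of the nonnegative tuples $(\lambda,\mu)=(\lambda^g,\lambda^k,\lambda^h,\lambda^\Psi,\lambda^G,\lambda^H,\mu^h,\mu^G,\mu^H)$ with $\lambda^G_\gamma=0$, $\lambda^H_\alpha=0$, $\mu^G_{\beta\cup\gamma}=0$ and $\mu^H_{\alpha\cup\beta}=0$. For such a tuple, the set $L_\mu$ of Su et al. (2021) is

$$L_\mu=\{i\in\alpha:\mu_i^G>0\}\cup\{i\in\gamma:\mu_i^H>0\}.$$

Let $\mathcal A$ be the list of functions

$$g_i\ (i\in I_g),\quad \pm h_j\ (j\in I_n),\quad -G_i\ (i\in\nu_1),\quad -H_i\ (i\in\nu_2),\quad G_i\ (i\in\alpha),\quad H_i\ (i\in\gamma),$$

and let

$$\Gamma=\{v:\sigma_c(v)\le0\text{ for all }c\in\mathcal A\}.$$

As in Su et al. (2021), assume that $\bigcup_{x\in U}K_x$ is bounded for a neighborhood $U$ of $\bar x$, and let $\Theta$ be the sum of its closure and the closed unit ball. Let $\Delta(w)=d(w,\mathbb R^l_-)-d(w,\mathbb R^l\setminus\mathbb R^l_-)$ be the signed distance to $\mathbb R^l_-$. For $z\in\Theta$, put

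$$
\begin{gathered}
\psi_1(u,z)=f(x,y)-f(x,z),\qquad\psi_2(u,z)=-\Delta(k(x,z)),\\
\psi=\min\{\psi_1,\psi_2\},\qquad\Psi(u)=\max_{z\in\Theta}\psi(u,z),\\
J=\{z\in\Theta:\psi(\bar u,z)=\Psi(\bar u)\},\qquad I(z)=\{i:\psi_i(\bar u,z)=\psi(\bar u,z)\}.
\end{gathered}
$$

(The definition of $\psi_2$ in that paper shows $\mathbb R^l_+$, but the proof of its Theorem 2 works with $\mathbb R^l_-$. The proofs in this section do not depend on the choice.)

**Definition 3** Condition (CQ) holds at $\bar u$ if there is a vector $v_0$, orthogonal to all the sets $\partial^*(\pm h_j)$, such that $\sigma_c(v_0)<0$ for every $c$ among

$$g_i\ (i\in I_g),\quad k_i\ (i\in I_k),\quad -G_i\ (i\in\nu_1),\quad -H_i\ (i\in\nu_2),\quad \psi_i(\cdot,z)\ (z\in J,\ i\in I(z)).$$

**Definition 4** Condition (GS-ACQ) holds at $\bar u$ if $\Gamma\subset T(K,\bar u)$.

The original definition also asks that one of the polar cones whose intersection is $\Gamma$ be nonzero. We do not need this, and it holds in all our examples.

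Our two conventions are the following.

**(A)** Only the active $g_i$ enter $\Gamma$, as above and as in the classical Abadie condition. The printed definition has $I_m$ in place of $I_g$, although the conclusion has multipliers only for $i\in I_g$.

**(B)** The hypothesis $L_\mu=\emptyset$, which is printed before any $\mu$ has been chosen, is required for every $(\lambda,\mu)\in\mathcal M$. Equivalently, $\alpha=\gamma=\emptyset$.

Every example to which Su et al. (2021) apply their theorems has $I_g=I_m$ and $\alpha=\gamma=\emptyset$. Section 4.2 shows that the theorem fails if either convention is dropped.

The separation step allows arbitrary $\alpha$ and $\gamma$ and needs no convexity.

**Proposition 1** *Let $\bar u$ be a local weak efficient solution of (MBPP) at which (GS-ACQ) holds, and let each $\partial^*F_i$ be a bounded upper semi-regular convexificator. Suppose that there is $v_0\in\Gamma$ such that, for each $c\in\mathcal A$, either $\partial^*c$ is finite, or $\partial^*c$ is bounded and $\sigma_c(v_0)<0$. Then there are $s_i\ge0$ with $\sum_is_i=1$ and $\lambda_c\ge0$ such that*

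$$
0\in\sum_{i\in I_q}s_i\operatorname{conv}\partial^*F_i+\sum_{c\in\mathcal A}\lambda_c\operatorname{conv}\partial^*c.\tag{3.1}
$$

**Proof** Let $\mathcal B$ consist of those $c\in\mathcal A$ for which $\partial^*c$ is infinite. Let $C$ be the convex hull of the sets $\partial^*F_i$ $(i\in I_q)$ and $\partial^*c$ $(c\in\mathcal B)$. Let $P$ be the convex cone generated by $0$ and the sets $\partial^*c$ $(c\in\mathcal A\setminus\mathcal B)$. Since $C$ is compact and $P$ is finitely generated, $C+P$ is closed and convex.

Suppose that $0\notin C+P$. Then some $v$ satisfies

$$\langle\xi+\eta,v\rangle\le-1\qquad(\xi\in C,\ \eta\in P).$$

Taking $\eta=0$ gives $\sigma_{F_i}(v)\le-1$ for all $i$ and $\sigma_c(v)\le-1$ for $c\in\mathcal B$. Scaling $\eta$ gives $\langle\eta,v\rangle\le0$ on $P$. Hence $v\in\Gamma\subset T(K,\bar u)$, so $\bar u+t_rv_r\in K$ for some $t_r\to0^+$ and $v_r\to v$. By (2.1), $F_i(\bar u+t_rv_r)<F_i(\bar u)$ for all $i$ and all large $r$. This contradicts local weak efficiency.

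Thus $0\in C+P$. Collecting terms, we obtain (3.1) with nonnegative coefficients such that $\sum_is_i+\sum_{c\in\mathcal B}\lambda_c=1$. If $s=0$, the inner product of (3.1) with $v_0\in\Gamma$ gives $0\le\sum_{c\in\mathcal B}\lambda_c\sigma_c(v_0)<0$. So $s\ne0$, and we divide by $\sum_is_i$. □

We can now prove Theorem 1 of Su et al. (2021).

**Theorem 1** (Necessary optimality condition) *Adopt conventions (A) and (B). Let $\bar u\in K$ be a local weak efficient solution of (MBPP), and assume the following.*

*(i) The functions $F_i$ $(i\in I_q)$, $g_i$ $(i\in I_g)$, $k_i$ $(i\in I_k)$, $\pm h_j$ $(j\in I_n)$, $\psi_1(\cdot,z)$ $(z\in\Theta)$, $-G_i$ $(i\in\nu_1)$ and $-H_i$ $(i\in\nu_2)$ have bounded upper semi-regular convexificators and are $\partial^*$-convex at $\bar u$.*

*(ii) The functions $F_i$ $(i\in I_q)$, $k_i$ $(i\in I_k)$ and $\Psi$ are Lipschitz near $\bar u$.*

*(iii) Conditions (CQ) and (GS-ACQ) hold at $\bar u$.*

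*(iv) $L_\mu=\emptyset$.*

*Then there are $s\in\mathbb R^q_+$ with $\sum_is_i=1$ and $(\lambda,\mu)\in\mathcal M$ such that*

$$
\begin{aligned}
0\in{}&\sum_{i\in I_q}s_i\operatorname{conv}\partial^*F_i
+\sum_{i\in I_g}\lambda^g_i\operatorname{conv}\partial^*g_i
+\sum_{i\in I_k}\lambda^k_i\operatorname{conv}\partial^*k_i\\
&+\sum_{z\in J}\sum_{i\in I(z)}\lambda_i^{\Psi(z)}\operatorname{conv}\partial^*\psi_i(\cdot,z)
+\sum_{j\in I_n}\big[\lambda^h_j\operatorname{conv}\partial^*h_j+\mu^h_j\operatorname{conv}\partial^*(-h_j)\big]\\
&+\sum_{i\in I_p}\big[\lambda^G_i\operatorname{conv}\partial^*(-G_i)+\lambda^H_i\operatorname{conv}\partial^*(-H_i)\big].
\end{aligned}\tag{3.2}
$$

**Proof** Let $\xi\in\partial^*h_j$ and $\eta\in\partial^*(-h_j)$. Adding the two $\partial^*$-convexity inequalities gives $\langle\xi+\eta,u-\bar u\rangle\le0$ for all $u$, so $\xi=-\eta$. Both sets are therefore singletons. They are orthogonal to the vector $v_0$ of (CQ).

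By (iv), the other members of $\mathcal A$ are $g_i$ $(i\in I_g)$ and $-G_i,-H_i$ $(i\in\beta)$. For each of these, $\partial^*c$ is bounded by (i) and $\sigma_c(v_0)<0$ by (CQ). Hence $v_0\in\Gamma$ and Proposition 1 applies. Setting all remaining multipliers equal to zero turns (3.1) into (3.2), with $(\lambda,\mu)\in\mathcal M$. □

**Remark 1** The proof uses no assumption on $f$, $k$, $\psi_i$ or $\Psi$, and it uses $\partial^*$-convexity only for $\pm h_j$. Whenever $\alpha=\gamma=\emptyset$, the weaker hypotheses of Proposition 1 already give (3.2), with $\lambda^k=0$ and $\lambda^\Psi=0$.

The next example shows that these weaker hypotheses can be satisfied. In all examples, $u=(x_1,x_2,y)\in\mathbb R^2\times\mathbb R$, $\bar u=0$, and the convexificator of an affine function consists of its gradient.

**Example 1** Take $h=0$ and

$$
\begin{gathered}
F=(x_2+y,\ x_2-y),\qquad g=\sqrt{x_1^2+x_2^2}-2x_2,\\
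G=y-x_1,\qquad H=x_1-y,\qquad f=(y-x_1)^2,\qquad k=y^2-1.
\end{gathered}
$$

Let $\partial^*g=\{(a,b-2,0):a^2+b^2\le1\}$, so that $\sigma_g=g$. Here $\alpha=\gamma=\emptyset$, and $S(x)=\{x_1\}$ for $|x_1|\le1$. Near $0$, the set $K$ coincides with the closed cone $\Gamma=\{g\le0,\ y=x_1\}$, so (GS-ACQ) holds. The origin is weakly efficient because $F_1+F_2=2x_2\ge0$ on $K$. Proposition 1 applies with $v_0=(0,1,0)$. Explicitly,

$$\tfrac12(0,1,1)+\tfrac12(0,1,-1)+(0,-1,0)=0,\qquad(0,-1,0)\in\partial^*g.$$

## 4 The hypotheses of the optimality conditions for (MBPP)

We first show that (CQ) conflicts with optimality at the lower level. This settles the reading with two-sided convexificators. We then show that (A) and (B) are needed for upper convexificators.

### 4.1 The constraint qualification (CQ)

The following is an analogue for $\Psi$ of the observation of Ye and Zhu (1995) recalled in the introduction.

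**Proposition 2** *Let $\bar u\in K$ satisfy hypothesis (i) of Theorem 1, and let (CQ) hold with the vector $v_0$. Then:*

*(a) $v_0\notin T(K,\bar u)$;*

*(b) $\bar y\in J$, $2\in I(\bar y)$, and $\partial^*\psi_2(\cdot,\bar y)$ is not a lower convexificator.*

**Proof** Let $z\in\Theta$. If $z\in K_{\bar x}$ then $\psi_1(\bar u,z)\le0$, and otherwise $\psi_2(\bar u,z)<0$. Also $\psi_1(\bar u,\bar y)=0\le\psi_2(\bar u,\bar y)$. Hence $\Psi(\bar u)=0$, $\bar y\in J$ and $1\in I(\bar y)$.

Put $\varphi=\psi_1(\cdot,\bar y)$ and $v_0=(a,b)$. By (CQ), $\delta:=-\sigma_\varphi(v_0)>0$. Since $\varphi(x,\bar y)=0$ for all $x$, $\partial^*$-convexity forces the $x$-component of every $\xi\in\partial^*\varphi$ to vanish. Therefore

$$\sigma_\varphi(a',\tau b)=-\tau\delta\qquad(a'\in\mathbb R^{q_1},\ \tau>0).\tag{4.1}$$

For $\phi=\varphi$, the quotient in (2.1) is at least $\langle\xi,v_r\rangle$ for each $\xi\in\partial^*\varphi$. It therefore converges to $\sigma_\varphi(v)$.

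(a) Suppose that $(x_r,y_r)=\bar u+t_rv_r\in K$ with $t_r\to0^+$ and $v_r\to v_0$. The functions $\sigma_{k_i}$ $(i\in I_k)$ are continuous and negative at $(a,b)$, so they are negative at $(a,\tau b)$ for some $\tau>1$. Put $z_r=\bar y+t_r\tau b$. Then $k(x_r,z_r)\le0$ for large $r$, by (2.1) for the active components and by continuity for the others. By (4.1),

$$\frac{f(x_r,z_r)-f(x_r,y_r)}{t_r}=\frac{\varphi(x_r,z_r)-\varphi(x_r,y_r)}{t_r}\longrightarrow-(\tau-1)\delta<0.$$

This contradicts $y_r\in S(x_r)$.

(b) Suppose that the assertion fails. We claim that

$$\sigma_{k_i}(0,b)<0\qquad(i\in I_k).\tag{4.2}$$

If $2\notin I(\bar y)$, then $\psi_2(\bar u,\bar y)>0$, so $I_k=\emptyset$ and there is nothing to prove.

Otherwise $\psi_2(\bar u,\bar y)=0$ and $\partial^*\psi_2(\cdot,\bar y)$ is a lower convexificator. By (CQ), the upper Dini derivative of $\psi_2(\cdot,\bar y)$ in the direction $-v_0$ is then positive. So $\psi_2(\bar u-tv_0,\bar y)>0$ for some $t>0$, which means that $k_i(\bar x-ta,\bar y)<0$ for all $i$. For $i\in I_k$, $\partial^*$-convexity gives $\sigma_{k_i}(-a,0)<0$. Hence $\sigma_{k_i}(0,b)\le\sigma_{k_i}(a,b)+\sigma_{k_i}(-a,0)<0$, which proves (4.2).

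By (2.1), (4.1) and (4.2), for small $t>0$ we have $\bar y+tb\in K_{\bar x}$ and $f(\bar x,\bar y+tb)<f(\bar x,\bar y)$. This contradicts $\bar y\in S(\bar x)$. □

**Corollary 1** *(a) Under (A) and (B), hypotheses (i)–(iv) of Theorem 1 never hold together.*

*(b) If $\partial^*\psi_2(\cdot,\bar y)$ is required to be a two-sided convexificator, then (i) and (CQ) never hold together. In this reading Theorem 1 is true, vacuously, with either index set in $\Gamma$ and with any meaning of (iv).*

**Proof** Under (A), (B) and (i)–(iv), the proof of Theorem 1 gives $v_0\in\Gamma\subset T(K,\bar u)$, contrary to Proposition 2(a). Part (b) follows from Proposition 2(b). □

### 4.2 The conventions (A) and (B)

We return to upper convexificators for $\psi_2$, as in Proposition 4 of Su et al. (2021). Both counterexamples use

$$f=y,\qquad k_1=x_2-3x_1-y,\qquad k_2=x_1+y,\qquad v_0=(1,0,-2).$$

The sets $K_x$ are uniformly bounded near $0$, and $y\in S(x)$ exactly when $k_1(u)=0$ and $k_2(u)\le0$. The functions $\psi(\cdot,z)$ share a Lipschitz constant, so $\Psi$ is Lipschitz. Since $\psi_1(0,z)=-z$ and $\psi_2(0,z)=-|z|$, we have $J=\{0\}$ and $I(0)=\{1,2\}$.

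The inequality $\Delta(w)\ge\max_iw_i$ gives $\psi_2(u,0)\le-x_1$, with equality at $u=0$. So $\{(-1,0,0)\}$ is a bounded upper semi-regular convexificator of $\psi_2(\cdot,0)$. The convexificators of $k_1$, $k_2$, $\psi_1(\cdot,0)$ and $\psi_2(\cdot,0)$ are thus given by the vectors

$$(-3,1,-1),\qquad(1,0,1),\qquad(0,0,1),\qquad(-1,0,0).$$

Their inner products with $v_0$ are $-1,-1,-2,-1$. All the requirements of (i), (ii) and (CQ) on the lower level are therefore met.

**Example 2** (Convention (A) is needed) Take

$$F=k_1,\qquad g=-k_1-1,\qquad h=0,\qquad G=-k_1,\qquad H=-k_2.$$

Then $K=\{k_1=0,\ k_2\le0\}$ and $F=0$ on $K$, so $0$ is a solution. We have $I_g=\alpha=\gamma=\emptyset$, and (i), (ii), (iv) and (CQ) hold. If the inactive constraint $g$ is included in $\Gamma$, then $\Gamma=K=T(K,0)$, so (GS-ACQ) holds in its printed form.

However, $s_1=1$, and every vector on the right of (3.2) has inner product at most $-1$ with $v_0$. Hence (3.2) fails.

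To discuss (B), let (3.2)$^+$ denote the inclusion (3.2) with the additional terms

$$\sum_{i\in\alpha}\mu_i^G\operatorname{conv}\partial^*G_i+\sum_{i\in\gamma}\mu_i^H\operatorname{conv}\partial^*H_i .$$

To assume that *some* solution of (3.2)$^+$ with $\sum_is_i=1$ has $L_\mu=\emptyset$ is to assume the conclusion of Theorem 1. One could instead require $L_\mu=\emptyset$ for *all* solutions with $(s,\lambda^k,\lambda^\Psi)\ne0$. The next example shows that the theorem is then false. It is therefore also false if (iv) is omitted.

**Example 3** (Convention (B) is needed) Take

$$F=x_2,\qquad g=\sqrt{x_2^2+(2x_1+y)^2}-4x_1-y,\qquad h=0,\qquad G=3x_1+y,\qquad H=1.$$

Here $I_g=I_m$ and $\alpha=\{1\}$. The function $g$ is sublinear, and we take $\partial^*g=\{\xi:\langle\xi,\cdot\rangle\le g\}$, so that $\sigma_g=g$.

On the plane $G=0$ we have $g=\sqrt{x_1^2+x_2^2}-x_1$. Hence, with $d=(1,0,-3)$,

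$$K=\Gamma=T(K,0)=\mathbb R_+d.$$

Since $F=0$ on $K$, the origin is a solution. Also $g(v_0)=-2$ and $-G(v_0)=-1$, so (i)–(iii) hold.

A solution of (3.2)$^+$ satisfies, for some $\xi\in\partial^*g$,

$$
\begin{aligned}
0={}&s_1(0,1,0)+\lambda^g\xi+\lambda_1^k(-3,1,-1)+\lambda_2^k(1,0,1)\\
&+\lambda_1^\Psi(0,0,1)+\lambda_2^\Psi(-1,0,0)+(\mu^G-\lambda^G)(3,0,1).
\end{aligned}\tag{4.3}
$$

The inner product with $d$ gives $\lambda^g\langle\xi,d\rangle=2\lambda_2^k+3\lambda_1^\Psi+\lambda_2^\Psi$. As $\langle\xi,d\rangle\le g(d)=0$, both sides vanish.

If $\lambda^g>0$, then $d$ minimizes the nonnegative function $g-\langle\xi,\cdot\rangle$. Since $g$ is differentiable at $d$, this gives $\xi=\nabla g(d)$, whose second coordinate is $0$. Thus $\lambda^g\xi_2=0$ in every case, and the second coordinate of (4.3) gives $s_1=\lambda_1^k=0$.

So there is no solution with $(s,\lambda^k,\lambda^\Psi)\neq0$. The weakened form of (iv) holds, but (3.2) fails.

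## 5 Conclusion

Under conventions (A) and (B), the necessary optimality condition of Su et al. (2021) follows from one separation and one inner product. For upper convexificators, it is false if either convention is dropped. For two-sided convexificators, it holds without them. Its hypotheses are inconsistent in both valid readings, so the result to use in applications is Proposition 1, whose weaker hypotheses can be satisfied.
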